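# A totally asynchronous Halpern extragradient method for equilibrium and fixed point problems in CAT(κ) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate common solutions of pseudo-monotone equilibrium problems and fixed point problems that are divided among finitely many agents. Each agent has its own anchor, there is no coordinator, and messages may be lost, reordered or delayed without bound. Under the hypotheses of Ali, Harbau and Alasan in a complete CAT(0) space, a method that stores boundedly many points makes all agents converge strongly to the common solution that minimizes the largest distance to the anchors. We require that the agents keep computing and that information keeps passing, possibly by relay, from each agent to every other. Already in $\ell^2$, the latter condition is necessary for every deterministic method based on evaluations and proximal steps. With growing memory, the result extends to countable families, to weaker continuity assumptions, and to CAT(1) spaces in which some solution is at distance less than $\pi/2$ from all anchors. In that version we also bound the quadratic variation of the iterates, with a constant arbitrarily close to the worst-case optimum.

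*2020 Mathematics Subject Classification.* 47H09, 47J25, 68W15.

*Key words and phrases.* CAT(κ) space, Common fixed point, Equilibrium problem, Asynchronous algorithm.

## 1. Introduction

Let $(X,d)$ be a geodesic space, so that any two points $x,y$ are the endpoints of an isometric copy $[x,y]$ of a real interval. We write $\beta x\oplus(1-\beta)y$ for the point of $[x,y]$ at distance $\beta d(x,y)$ from $y$. The space is CAT(0) if distances within a geodesic triangle never exceed the corresponding distances in a plane triangle with the same side lengths. It is CAT(1) if the same comparison holds with the unit sphere, for triangles of perimeter less than $2\pi$. Other positive curvature bounds reduce to CAT(1) by rescaling, and negative ones imply CAT(0); see [6].

A set is convex if it contains every geodesic between two of its points, and a function is convex if it is convex along every geodesic. Given a nonempty closed convex set $C\subseteq X$ and $f:C\times C\to\mathbb R$, the equilibrium problem [5] asks for
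$$x^*\in C\quad\text{with}\quad f(x^*,y)\ge0\quad\text{for all }y\in C.\tag{1.1}$$
Its solution set is written $EP(f,C)$.

**Definition 1.1.** Let $T:C\to C$ have fixed point set $F(T)$. We call $T$

- *nonexpansive* if $d(Tx,Ty)\le d(x,y)$ for all $x,y\in C$;
- *quasi-nonexpansive* if this inequality holds whenever $y\in F(T)$;
- *fixed point closed* if $x_k\to x$ and $Tx_k\to x$ imply $Tx=x$.

The first property implies the other two.

Quoc, Muu and Nguyen [25] adapted the extragradient method to (1.1). In complete CAT(0) spaces, Khatibzadeh and Mohebbi [14] proved strong convergence of its Halpern regularization, Iusem and Mohebbi [13] added a line search, and Moharami and Eskandani [19] combined it with resolvents of monotone operators. Després and Pischke [9] recently obtained rates for proximal methods with strongly quasiconvex bifunctions. In positive curvature, Halpern's iteration was studied in [24, 16, 18], and resolvents of bifunctions in [15].

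For bifunctions $f_1,\dots,f_N$, nonexpansive mappings $T_1,\dots,T_m$ and $u,x_1\in C$, Ali, Harbau and Alasan [1] considered the scheme
$$\begin{cases}z_n^i=\operatorname{argmin}_{y\in C}\{f_i(x_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\},\\ y_n^i=\operatorname{argmin}_{y\in C}\{f_i(z_n^i,y)+\frac1{2\lambda_n}d^2(x_n,y)\},\\ w_n=\gamma_{n,0}\bar y_n\oplus\bigoplus_{j=1}^m\gamma_{n,j}T_jx_n,\\ x_{n+1}=\beta_nu\oplus(1-\beta_n)w_n,\end{cases}\tag{1.2}$$
where $\bar y_n$ is a point $y_n^i$ farthest from $x_n$. Their Theorem 3.2 states that, in a complete CAT(0) space, under conditions $A_1$–$A_4$ below and with suitable parameters, $x_n$ converges strongly to the common solution nearest to $u$, provided that a common solution exists.

Scheme (1.2) needs a coordinator who waits for all the subproblems at every step. Simply dropping the waiting does not work. A processor that iterates (1.2) on its own data during a long silence approaches the projection of $u$ onto its own solution set, and so forgets what it has learned from the others.

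Unbounded silences are a known difficulty even in linear spaces. The averaging methods of [21, 11] assume connectivity over time windows of bounded length, and without such a bound averaging over directed links can fail to reach agreement [20]. The strongly convergent asynchronous method of Combettes and Eckstein [8] in Hilbert space uses bounded delays and a central step. Closest to our communication model are the constraint exchange methods of [23, 7]. They need no bounded window, but they are finite dimensional and their messages contain a number of constraints that grows with the dimension. In CAT(κ) spaces, agreement by random pairwise averaging was studied in [3].

In this paper we work in a totally asynchronous model, in the spirit of [4]. A message consists of one point and one real number. Our results are as follows.

1. Under the hypotheses of [1] on the space and the data, we remove the coordinator, the synchronization and the common anchor, while keeping bounded memory (Theorem 3.4). Each agent must use each of its operators infinitely often, and information must keep passing from each agent to every other. No bound on the waiting times is needed.
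2. If the agents keep their whole history, the result extends to CAT(1) spaces, provided that some solution is at distance less than $\pi/2$ from all anchors. It also extends to countable families, to fixed point closed quasi-nonexpansive mappings and to weaker assumptions on the bifunctions. In this version the iterates have bounded quadratic variation, with a bound that does not depend on the network (Theorem 3.5).
3. For deterministic methods that use evaluations and proximal steps, the communication condition cannot be weakened, and the variation bound is optimal up to a factor arbitrarily close to 1. On a nonseparable sphere, the radius $\pi/2$ is optimal too (Section 4).

The method attaches to each point a certified lower bound for the optimal value, and computes the Halpern weights from these bounds. Increasing lower bounds of this kind go back to Haugazeau [12]. In Hilbert space our elementary step is the optimal averaging of two quadratic minorants of Drusvyatskiy, Fazel and Roy [10], and a quadratic variation bound is implicit in the shrinking projection method [26]. The penalty $-\log\cos d$ appears in [15].

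## 2. Preliminaries

Throughout, $\kappa\in\{0,1\}$, $X$ is a complete geodesic CAT(κ) space, and $C\subseteq X$ is nonempty, closed and convex. Put
$$R_0=\infty,\quad\psi(t)=t^2\quad(\kappa=0);\qquad R_1=\frac\pi2,\quad\psi(t)=-2\log\cos t\quad(\kappa=1),$$
with $\psi(t)=\infty$ for $t\ge R_\kappa$. In both cases $\psi(t)\ge t^2$. On $[0,1]$ we have $\psi'(t)\le4t$ and $\psi(t)\le2t^2$.

**Definition 2.1.** A bounded sequence in a complete CAT(0) space *Δ-converges* to $q$ if, for each of its subsequences $\{x_k\}$, the point $q$ is the unique minimizer of $\limsup_k d(x_k,\cdot)$.

Two bounded sequences whose mutual distance tends to zero clearly have the same Δ-limit, if either has one.

The conditions imposed on a bifunction in [1] are the following.

- $A_1$: each $f(x,\cdot)$ is convex and lower semicontinuous.
- $A_2$: $\limsup_k f(x_k,y)\le f(x,y)$ whenever $x_k$ Δ-converges to $x$.
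- $A_3$: there are $d_1,d_2>0$ such that $f(x,y)+f(y,z)\ge f(x,z)-d_1d^2(x,y)-d_2d^2(y,z)$ for all $x,y,z\in C$.
- $A_4$: $f(x,y)\ge0$ implies $f(y,x)\le0$ (pseudo-monotonicity).

We shall also use weaker forms of $A_2$ and $A_3$.

- $A_2'$: each $f(\cdot,y)$ is upper semicontinuous for the metric.
- $A_3'$: for each $q\in C$ and $\varepsilon>0$ there is $\delta>0$ such that
$$f(x,y)+f(y,z)\ge f(x,z)-\varepsilon\big(d(x,y)+d(y,z)\big)$$
for all $x,y,z\in C$ within distance $\delta$ of $q$.

In Hilbert space, $f(x,y)=\langle Ax,y-x\rangle$ satisfies $A_2'$ and $A_3'$ for every continuous $A$. Note that $A_3'$ and $A_4$ give $f(x,x)=0$.

Let $d(x,p),d(y,p)<R_\kappa$ and $D=d(x,y)>0$, and let $m\in[x,y]$ satisfy $d(x,m)=t$. Comparison with the model triangle gives the standard inequalities
$$\begin{aligned}D\,d^2(m,p)&\le(D-t)d^2(x,p)+t\,d^2(y,p)-tD(D-t)&&(\kappa=0),\\ \sin D\,\cos d(m,p)&\ge\sin(D-t)\cos d(x,p)+\sin t\,\cos d(y,p)&&(\kappa=1).\end{aligned}\tag{2.1}$$

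**Lemma 2.2.** *In this situation the following hold.*

(a) *If $t,D-t<R_\kappa$, then*
$$\psi(d(m,p))\le\max\{\psi(d(x,p))-\psi(t),\ \psi(d(y,p))-\psi(D-t)\}.$$

(b) *If $t=D/2$, then $\psi(d(m,p))\le\frac12\psi(d(x,p))+\frac12\psi(d(y,p))-D^2/4$.*

(c) *If $x$ is a point of $[x,y]$ nearest to $p$, then $d(x,y)\le d(p,y)$.*

*Proof.* (a) Call the maximum $M$. For $\kappa=0$, insert $d^2(x,p)\le M+t^2$ and $d^2(y,p)\le M+(D-t)^2$ in (2.1). The right side becomes $DM$. For $\kappa=1$, insert $\cos d(x,p)\ge e^{-M/2}\cos t$ and $\cos d(y,p)\ge e^{-M/2}\cos(D-t)$. The right side becomes $e^{-M/2}\sin D$.

(b) For $\kappa=0$ this is (2.1). For $\kappa=1$, (2.1) and the arithmetic-geometric mean inequality give
$$\cos(D/2)\cos d(m,p)\ge\sqrt{\cos d(x,p)\cos d(y,p)}.$$
Take logarithms and use $\psi(D/2)\ge D^2/4$.

(c) Use $d(m,p)\ge d(x,p)$ in (2.1), collect terms, divide by $t$ and let $t\to0$. For $\kappa=0$ this gives $D^2+d^2(x,p)\le d^2(y,p)$. For $\kappa=1$ it gives $\cos D\cos d(x,p)\ge\cos d(y,p)>0$. □

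**Lemma 2.3.** *Let $h:C\to\mathbb R$ be convex and lower semicontinuous, $x\in C$ and $\lambda>0$. Then $h+\frac1{2\lambda}\psi(d(x,\cdot))$ has a unique minimizer $y=J^h_\lambda x$ on $C$. Moreover:*

(a) *if $d(x,y)\le1$, then $h(y)-h(v)\le\frac2\lambda d(x,y)d(y,v)$ for all $v\in C$;*

(b) *if $p\in C$, $d(x,p)<R_\kappa$ and $h(p)\le h(y)$, then $d(y,p)\le d(x,p)$.*

*Proof.* We have $h\ge h(x)-1$ on some closed ball of radius $\delta$ about $x$. By convexity, $h\ge h(x)-1-d(x,\cdot)/\delta$ on $C$, so the objective is bounded below. By Lemma 2.2(b), every minimizing sequence is Cauchy. Existence and uniqueness follow from completeness and lower semicontinuity.

(a) Comparing $y$ with $tv\oplus(1-t)y$ gives
$$2\lambda t\,(h(y)-h(v))\le\psi\big(d(x,y)+td(y,v)\big)-\psi(d(x,y)).$$
Divide by $t$ and let $t\to0$.

(b) On $[y,p]$ we have $h\le h(y)$, so $y$ is a point of this segment nearest to $x$. Since $d(x,y)<R_\kappa$, Lemma 2.2(c) applies. □

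**Lemma 2.4** (see [2, 17]). *Let $\kappa=0$.*

(a) *Every bounded sequence has a Δ-convergent subsequence, and a closed convex set contains the Δ-limits of its sequences.*

(b) *If $T:C\to C$ is nonexpansive, $x_k\in C$ Δ-converges to $q$ and $d(x_k,Tx_k)\to0$, then $Tq=q$.*

(c) *With $y=J_\lambda^hx$ as above, $2\lambda(h(y)-h(v))\le d^2(x,v)-d^2(x,y)-d^2(y,v)$ for all $v\in C$.*

Finally, for $0\le D<2R_\kappa$ and $\sigma\ge0$, let $\tau(D,\sigma)$ be the least $t\in[0,D/2]$ such that
$$\psi(D-t)\le\sigma+\psi(t).\tag{2.2}$$
If this least $t$ is positive, then equality holds in (2.2). Also $\tau(D,0)=D/2$. Explicitly, for $D>0$,
$$\tau(D,\sigma)=\frac{(D^2-\sigma)_+}{2D}\quad(\kappa=0),\qquad\tau(D,\sigma)=\arctan\frac{(e^{-\sigma/2}-\cos D)_+}{\sin D}\quad(\kappa=1).$$

## 3. Main results

There are $N$ agents. Agent $a$ has an anchor $u_a\in C$, a family $\mathcal B_a$ of bifunctions on $C\times C$ and a family $\mathcal T_a$ of self-mappings of $C$, not both empty. Put
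$$\mathcal F=\bigcap_{a=1}^N\Big(\bigcap_{f\in\mathcal B_a}EP(f,C)\cap\bigcap_{T\in\mathcal T_a}F(T)\Big),\qquad\Phi(p)=\max_a d(u_a,p),\qquad R=\inf_{\mathcal F}\Phi.$$
We seek the minimizer of $\Phi$ on $\mathcal F$. When all anchors equal $u$, this is the metric projection $P_{\mathcal F}u$.

The *operators* of agent $a$ are the members of $\mathcal T_a$ together with extragradient operators for each $f\in\mathcal B_a$. Writing $z=J_\lambda^{f(x,\cdot)}x$, we use one of the two types
$$E_fx=J_\lambda^{f(z,\cdot)}x,\qquad G_{f,\lambda}x=\begin{cases}y&\text{if }f(z,y)\ge0,\\x&\text{otherwise,}\end{cases}\quad\text{where }y=J_{\lambda^2}^{f(z,\cdot)}x.$$
The first type is the one in (1.2). As there, its step size may change from call to call within a fixed compact subinterval of $\big(0,\min\{\frac1{2d_1},\frac1{2d_2}\}\big)$.

We number the events $n=1,2,\dots$ for the analysis only; the agents do not use this numbering. Just before event $n$, agent $a$ has a *state* $P_n^a=(x_n^a,r_n^a)\in C\times[0,\infty)$ and a finite list of such pairs. The second entry of a pair is its *level*. Initially $P_1^a=(u_a,0)$, and the list contains only this pair.

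**Algorithm.** Fix $\theta\in(0,1]$. At event $n$ one agent $a$ performs the following steps, and the others change nothing.

1. It obtains a pair $Q$ and adds it to its list. Either it *computes* $Q=(Sx_n^a,r_n^a)$ with one of its operators $S$, or it *receives* a state $Q=P_m^b$ of another agent, where $m\le n$.
2. It lets $(w,s)$ be whichever of $Q$ and $P_n^a$ has the higher level, taking $Q$ in a tie, and sets $\bar s=s$.
3. It chooses $(c,\rho)$ in its list to maximize $t=\tau(d(w,c),s-\rho)$, and makes the Halpern step
$$w\leftarrow\beta c\oplus(1-\beta)w,\qquad s\leftarrow s+\psi(t),\qquad\text{where }\beta=\frac t{d(w,c)}$$
(with $\beta=0$ if $w=c$).
4. If $t>\theta\sqrt{s-\bar s}$, it repeats Step 3. Otherwise it sets $P_{n+1}^a=(w,s)$ and adds this pair to its list.

For $\theta=1$ each event has exactly one Halpern step, because $\psi(t)\ge t^2$. Smaller values serve only to improve the constant $L=1+2\theta$ in the estimates below.

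With *full lists* nothing is ever deleted. With *short lists* the agent keeps, after each event, only $(u_a,0)$, its current state, the last pair computed with each operator, and a pair of highest level received from each other agent.

Write $(b,m)\to(a,n)$ if $m\le n$ and either $a=b$, or $a$ has received $P_m^b$ before event $n$. Let $\rightsquigarrow$ be the transitive closure of this relation. Our conditions on the schedule of events are:

- C1: each agent applies each of its operators infinitely often.
- C2: for all $a,b,m$ there is $n$ with $(b,m)\rightsquigarrow(a,n)$.

**Lemma 3.1.** *Let $\kappa=0$, let $f$ satisfy $A_1$–$A_4$, and let $p\in EP(f,C)$. Then $d(E_fx,p)\le d(x,p)$ for all $x\in C$. If $x_k\in C$ Δ-converges to $q$ and $d(x_k,E_fx_k)\to0$, then $q\in EP(f,C)$.*

*Proof.* This is the usual extragradient argument [14, 1]. Let $y=E_fx$ and $v\in C$. Apply Lemma 2.4(c) to $y$ with test point $v$, and to $z$ with test point $y$. Adding the two inequalities and using $A_3$, we get
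$$d^2(y,v)\le d^2(x,v)+2\lambda f(z,v)-(1-2d_1\lambda)d^2(x,z)-(1-2d_2\lambda)d^2(z,y).\tag{3.1}$$
For $v=p$ we have $f(z,p)\le0$ by $A_4$. This proves the first claim, and it shows that $d(x_k,z_k)\to0$ for the points $z_k$ associated with $x_k$. Hence $z_k$ Δ-converges to $q$. For arbitrary $v$, (3.1) gives $\liminf_k f(z_k,v)\ge0$, so $f(q,v)\ge0$ by $A_2$. □

**Lemma 3.2.** *Let $\kappa\in\{0,1\}$ and let $f$ satisfy $A_1,A_2',A_3',A_4$.*

(a) *If $p\in EP(f,C)$, $x\in C$ and $d(x,p)<R_\kappa$, then $d(G_{f,\lambda}x,p)\le d(x,p)$ for every $\lambda>0$.*

(b) *If $x_k,q\in C$, $0<\lambda_k\to0$, $d(x_k,q)\le\lambda_k^3$ and $d(x_k,G_{f,\lambda_k}x_k)\le\lambda_k^3$, then $q\in EP(f,C)$.*

*Proof.* (a) If $f(z,y)<0$, there is nothing to prove. Otherwise $f(z,p)\le0\le f(z,y)$, and Lemma 2.3(b) applies.

(b) Let $b_k\to q$ in $C$, let $\mu_k\in\{\lambda_k,\lambda_k^2\}$, and put $c_k=J_{\mu_k}^{f(b_k,\cdot)}x_k$. We first show that
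$$\psi(d(x_k,c_k))=o(\mu_k).\tag{3.2}$$
Comparing $c_k$ with $q$ gives, for large $k$,
$$\psi(d(x_k,c_k))\le2\lambda_k^6+2\mu_k\big(f(b_k,q)-f(b_k,c_k)\big).\tag{3.3}$$
By $A_3'$ and $A_2'$ there is $\delta\in(0,1]$ such that, for $b,c\in C$ within distance $\delta$ of $q$,
$$f(b,q)-f(b,c)\le f(c,q)+d(b,c)+d(c,q)\le4.\tag{3.4}$$
By convexity, $f(b,q)-f(b,c)\le4+4d(q,c)/\delta$ for such $b$ and all $c\in C$. Inserting this in (3.3) and using $\psi(t)\ge t^2$ shows that $d(x_k,c_k)\to0$. Thus $c_k\to q$. The first inequality of (3.4) and $A_2'$ now give $\limsup_k\big(f(b_k,q)-f(b_k,c_k)\big)\le0$, and (3.2) follows from (3.3).

Let $z_k,y_k$ be the points in the definition of $G_{f,\lambda_k}x_k$. Apply (3.2) first with $b_k=x_k$ and then with $b_k=z_k$. We obtain
$$z_k\to q,\qquad y_k\to q,\qquad\psi(d(x_k,y_k))=o(\lambda_k^2).$$
For large $k$ we also have
$$f(z_k,y_k)\le2\lambda_kd(y_k,z_k).$$
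Indeed, this is trivial if the left side is negative. Otherwise $y_k=G_{f,\lambda_k}x_k$, so $d(x_k,y_k)\le\lambda_k^3$, and we apply Lemma 2.3(a) with $v=z_k$.

Now compare $z_k$ with $y_k$ in the problem defining $z_k$, and use $A_3'$:
$$\begin{aligned}d^2(x_k,z_k)&\le\psi(d(x_k,y_k))+2\lambda_k\big(f(x_k,y_k)-f(x_k,z_k)\big)\\&\le o(\lambda_k^2)+2\lambda_kf(z_k,y_k)+o(\lambda_k)\big(d(x_k,z_k)+d(z_k,y_k)\big)\\&\le o(\lambda_k^2)+o(\lambda_k)\,d(x_k,z_k).\end{aligned}$$
Hence $d(x_k,z_k)=o(\lambda_k)$.

Let $\varepsilon>0$, and let $v\in C$ lie in the ball about $q$ supplied by $A_3'$. By $A_3'$ and Lemma 2.3(a), for large $k$,
$$f(z_k,v)\ge-\frac{2d(x_k,z_k)}{\lambda_k}d(z_k,v)-\varepsilon\big(d(x_k,z_k)+d(z_k,v)\big).$$
By $A_2'$, $f(q,v)\ge-\varepsilon d(q,v)$. Since $f(q,\cdot)$ is convex and vanishes at $q$, this inequality extends to all $v\in C$. Let $\varepsilon\to0$. □

**Lemma 3.3.** *Suppose that $\mathcal F\ne\emptyset$ and $R<R_\kappa$, and that every operator $S$ satisfies $d(Sx,p)\le d(x,p)$ whenever $p\in\mathcal F$ and $d(x,p)<R_\kappa$. With either kind of list, the algorithm is well defined and each event ends after finitely many steps. The levels $r_n^a$ are nondecreasing in $n$ and at most $\psi(R)$. Moreover:*

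(a) *If $(c,\rho)$ is in the list of $a$ during its event $n$, then $d(c,x_{n+1}^a)\le L\sqrt{r_{n+1}^a-\rho}$. Consequently, for any $n$, every pair $(c,\rho)$ in its list just before event $n$ satisfies $d(c,x_n^a)\le L\sqrt{r_n^a-\rho}$.*

(b) *If $a$ applies $S$ at event $n$, then $d^2(x_n^a,Sx_n^a)\le4(r_{n+1}^a-r_n^a)$.*

(c) *Under* C1 *and* C2*, the levels of all agents have the same limit $r$, and $\limsup_n d(u_a,x_n^a)\le\psi^{-1}(r)$ for each $a$.*

(d) *If in addition some $q\in\mathcal F$ satisfies $\psi(\Phi(q))\le r$, then $q$ is the unique minimizer of $\Phi$ on $\mathcal F$, and $x_n^a\to q$ for each $a$.*

*Proof.* Call a pair $(c,\rho)\in C\times[0,\infty)$ *valid* if
$$\rho+\psi(d(c,p))\le\psi(\Phi(p))\quad\text{for all }p\in\mathcal F\text{ with }\Phi(p)<R_\kappa.\tag{3.5}$$
Such points $p$ exist, and a valid pair satisfies $\rho\le\psi(R)$ and $d(c,p)<R_\kappa$. So the points of two valid pairs are at distance less than $2R_\kappa$, as the definition of $\tau$ requires.

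We show by induction that all pairs produced are valid. The initial pairs are valid, and computing $Q$ preserves validity by hypothesis. A received pair is valid however old it is, since (3.5) involves neither the agent nor the time. In Step 3 the level $s$ is at least every level in the list. If $t=0$, nothing changes. If $t>0$ and $D=d(w,c)$, then $\psi(D-t)=s-\rho+\psi(t)$. By Lemma 2.2(a), the new point $w'$ satisfies
$$\psi(d(w',p))\le\psi(\Phi(p))-\min\{s+\psi(t),\ \rho+\psi(D-t)\}=\psi(\Phi(p))-s-\psi(t).$$
Thus the new pair is valid.

If an event never ended, its first step would have length $t_1>0$, and all later steps would have length greater than $\theta t_1$. The level would then exceed $\psi(R)$, which is impossible. The levels are nondecreasing by construction.

(a) Let $(w,s)$ be the pair before the last Halpern step of the event, and let $t$ be the length of that step. Then $r_{n+1}^a=s+\psi(t)$. For $(c,\rho)$ in the list, $t'=\tau(d(w,c),s-\rho)$ is at most $t$. So (2.2) gives
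$$\psi(d(w,c)-t')\le s-\rho+\psi(t')\le r_{n+1}^a-\rho.$$
The triangle inequality and the stopping rule yield
$$d(c,x_{n+1}^a)\le\psi^{-1}(r_{n+1}^a-\rho)+2t\le\psi^{-1}(r_{n+1}^a-\rho)+2\theta\sqrt{r_{n+1}^a-\bar s}.\tag{3.6}$$
Since $\bar s\ge\rho$ and $\psi^{-1}(\sigma)\le\sqrt\sigma$, the first claim follows. The second follows because the state and the list change only at the agent's own events.

(b) The first Halpern step starts from $(Sx_n^a,r_n^a)$, and $P_n^a$ is in the list. Its length is therefore at least $\frac12d(x_n^a,Sx_n^a)$.

(c) The relation $(b,m)\rightsquigarrow(a,n)$ implies $r_m^b\le r_n^a$, so C2 forces the limits to agree. By C1 each agent acts infinitely often. Apply (3.6) to $(u_a,0)$, and note that $r_{n+1}^a-\bar s\le r_{n+1}^a-r_n^a\to0$.

(d) Since $r\le\psi(R)$, the point $q$ is a minimizer and $r=\psi(R)$. For any minimizer $p$, (3.5) gives $\psi(d(x_n^a,p))\le r-r_n^a\to0$. This proves convergence and uniqueness. □

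**Theorem 3.4.** *Let $C$ be a nonempty closed convex subset of a complete CAT(0) space. Suppose that the families $\mathcal B_a,\mathcal T_a$ are finite, that the bifunctions satisfy $A_1$–$A_4$, that the mappings are nonexpansive, and that $\mathcal F\ne\emptyset$. Run the algorithm with the extragradient operators $E_f$ and with short (or full) lists. Under* C1 *and* C2*, every sequence $\{x_n^a\}$ converges strongly to the unique minimizer of $\Phi$ on $\mathcal F$.*

*Proof.* By Lemma 3.1, Lemma 3.3 applies, and the sequences are bounded by (3.5). Let $W_a\subseteq C$ be the nonempty set of Δ-limits of subsequences of $\{x_n^a\}$.

*The sets $W_a$ coincide.* Draw an edge from $b$ to $a$ if $a$ receives $P_m^b$ for arbitrarily large $m$. For large $m$, a chain starting at $(b,m)$ can pass between distinct agents only along edges. So C2 implies that this directed graph is strongly connected.

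Consider an edge from $b$ to $a$. For large $n$, let $m(n)$ be the largest index $m$ such that $a$ has received $P_m^b$ before event $n$. Then $m(n)\to\infty$. By Lemma 3.3(a), the point of agent $b$ does not move while its level stays constant. Hence the pair of highest level that $a$ has received from $b$ is $P_{m(n)}^b$, and
$$d(x_n^a,x_{m(n)}^b)\le L\sqrt{r-r_{m(n)}^b}\to0.$$
Thus $W_a\subseteq W_b$. By strong connectivity, all the $W_a$ equal one set $W$.

*We have $W\subseteq\mathcal F$.* Let $S$ be an operator of $a$, and let $k(n)$ be the last event before $n$ at which $a$ applied $S$. By C1, $k(n)\to\infty$. The pair computed at that event is still in the list, so Lemma 3.3(a) and (b) give
$$d(x_n^a,Sx_{k(n)}^a)\to0,\qquad d(x_{k(n)}^a,Sx_{k(n)}^a)\to0.$$
Each $q\in W$ is therefore the Δ-limit of a sequence $v_j$ with $d(v_j,Sv_j)\to0$. By Lemma 2.4(b) or Lemma 3.1, $q$ solves the problem associated with $S$.

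Finally, take $q\in W$. Closed balls are convex, so Lemmas 2.4(a) and 3.3(c) give $d^2(u_a,q)\le r$ for every $a$. Lemma 3.3(d) completes the proof. □

**Theorem 3.5.** *Let $C$ be a nonempty closed convex subset of a complete geodesic CAT(κ) space, $\kappa\in\{0,1\}$. Suppose that the families $\mathcal B_a,\mathcal T_a$ are at most countable, that the bifunctions satisfy $A_1,A_2',A_3',A_4$, and that the mappings are quasi-nonexpansive and fixed point closed. Assume that $\mathcal F\neq\emptyset$ and, if $\kappa=1$, that $R<\pi/2$. Run the algorithm with the extragradient operators $G_{f,1/l}$, $l=1,2,\dots$, and with full lists.*

(i) *For every schedule, every agent $a$ and all $n_1<n_2<\cdots$,*
$$\sum_k d^2(x_{n_k}^a,x_{n_{k+1}}^a)\le(1+2\theta)^2\psi(R).\tag{3.7}$$

(ii) *Under* C1 *and* C2*, every sequence $\{x_n^a\}$ converges strongly to the unique minimizer of $\Phi$ on $\mathcal F$.*

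*Proof.* By Lemma 3.2(a), Lemma 3.3 applies. If $(b,m)\to(a,n)$, then $P_m^b$ is in the list of $a$ just before event $n$. Hence
$$d^2(x_m^b,x_n^a)\le L^2(r_n^a-r_m^b).\tag{3.8}$$
Taking $b=a$ and summing gives (3.7). The same inequality shows that $\{x_n^a\}$ is Cauchy. Call its limit $q_a\in C$.

Consider a chain $(a_0,n_0)\to\cdots\to(a_h,n_h)$. If $a_i=a_j$ with $1\le i<j$, then $(a_{i-1},n_{i-1})\to(a_j,n_j)$, so the chain can be shortened. We may therefore assume that $h\le N$. By (3.8) and the Cauchy–Schwarz inequality,
$$(b,m)\rightsquigarrow(a,n)\quad\Longrightarrow\quad d^2(x_m^b,x_n^a)\le NL^2(r_n^a-r_m^b).\tag{3.9}$$
Assume C1 and C2. For fixed $m$, (3.9) applies to all large $n$. Letting $n\to\infty$ and then $m\to\infty$ shows that all the $q_a$ equal one point $q$.

Let $S$ be an operator of $a$. Along the infinitely many events at which $a$ applies $S$, we have $x_n^a\to q$ and, by Lemma 3.3(b), $d(x_n^a,Sx_n^a)\to0$. For $S=T\in\mathcal T_a$ this gives $Tq=q$. For $f\in\mathcal B_a$ it gives, for each $l$, a point $v_l$ with
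$$d(v_l,q)\le l^{-3},\qquad d(v_l,G_{f,1/l}v_l)\le l^{-3}.$$
So $q\in EP(f,C)$ by Lemma 3.2(b). Thus $q\in\mathcal F$. By Lemma 3.3(c), $\psi(\Phi(q))\le r$, and Lemma 3.3(d) completes the proof. □

Equal anchors give the limit obtained in [1, Theorem 3.2], now without synchronization.

**Corollary 3.6.** *Under the hypotheses of Theorem 3.4 or Theorem 3.5(ii), if all anchors equal $u$, then every agent converges strongly to $P_{\mathcal F}u$.*

There is also an explicit estimate in terms of rounds of communication, whatever their duration.

**Corollary 3.7.** *In the setting of Theorem 3.5, let $K\ge1$, and let $n_0<\dots<n_{3K}$ satisfy $(b,n_k)\rightsquigarrow(a,n_{k+1})$ for all $a,b$ and $k<3K$. Then there is $j<3K$ with the following properties.*

- *All points $x_n^a$ with $n_j\le n\le n_{j+1}$ lie in one closed ball of radius $L\sqrt{N\psi(R)/K}$.*
- *Every computation at an event $n_j\le n<n_{j+1}$ satisfies $d(x_n^a,Sx_n^a)\le2\sqrt{\psi(R)/K}$.*

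*Proof.* For some $k\in\{0,3,\dots,3K-3\}$ we have $r^1_{n_{k+3}}-r^1_{n_k}\le\psi(R)/K$. Put $j=k+1$. For $n_j\le n\le n_{j+1}$ we have $(1,n_k)\rightsquigarrow(a,n)\rightsquigarrow(1,n_{k+3})$, so $r_n^a$ lies between these two levels. Apply (3.9) and Lemma 3.3(b). □

## 4. Numerical example and sharpness

**Example 4.1.** Let $X=C=\mathbb R$, $N=2$ and $\theta=1$, and use short lists. Agent 1 has $u_1=0$ and $f(x,y)=(3-y)_+-(3-x)_+$. Since $A_3$ holds with arbitrarily small constants, we may take $\lambda=4$, and then $E_fx=3$ on $[0,3]$. Agent 2 has $u_2=4$ and $Tx=\min\{x,5\}$. Here $\mathcal F=[3,5]$, and $\Phi$ is minimized on $\mathcal F$ at $3$.

Suppose that agent 2 first receives $(0,0)$, so that its state becomes $(2,4)$, and that agent 1 then receives this state. Direct calculation shows that all later states have the form $(x,x^2)$ with $2\le x<3$. Each computation of agent 1 uses the anchor $(0,0)$ and replaces $x$ by $(9+x^2)/6$. Its error $e_k=3-x$ after $k$ computations therefore satisfies
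$$e_{k+1}=e_k-\frac{e_k^2}6,\qquad e_0=1,\quad e_1=\frac56,\quad e_2=\frac{155}{216},\qquad e_k\le\frac6{k+6}.$$
Agent 2 adopts each pair of higher level that reaches it. Between messages it stays where it is, whereas Halpern's iteration for $T$ would return towards $4$.

In the remaining examples a *method* is any deterministic procedure in which an agent learns its data only through finitely many questions per event. It may ask for values $f(x,y)$, values $Tx$ and proximal points $J_\lambda^{f(z,\cdot)}x$. Memory is unrestricted, and a message may contain the sender's whole record. We use the resisting oracle technique of [22].

**Example 4.2.** Let $X=C=\ell^2$, with all anchors equal to $0$. Consider
$$g(x)=\sup_j c_j\big(x(j)-p(j)\big)^2,\qquad0<c_j\le1,\quad\sum_jp(j)^2<\infty,$$
where $j$ runs through a finite or infinite initial segment of $\mathbb N$. The function $g$ is convex and continuous. Since Δ-convergence in $\ell^2$ is weak convergence, $f(x,y)=g(y)-g(x)$ and $T=J_1^g$ satisfy the hypotheses of Theorem 3.4. Their common solution set is $g^{-1}(0)$, and every question reduces to values or proximal points of $g$.

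Fix a square summable sequence $\eta_j>0$. We build $g$ one term at a time while the method runs, keeping a finite set of recorded points at which $g>0$. Each new coefficient $c_j$ is chosen so small that $g$ does not change at the recorded points.

Before answering a question at $x$, we add a term with $p(j)=\pm\eta_j\ne x(j)$, and record $x$. If the question asks for $y=J_\lambda^gx$, we record $y$ as well. Here $g(y)>0$: the function $g$ has derivative zero at each of its zeros, so $g(y)=0$ would force $y=x$. Later terms increase $g$ without changing it at the recorded points, so all answers remain correct.

*(a) Condition* C2 *is necessary.* Suppose that $(b,m)\rightsquigarrow(a,n)$ holds for no $n$. Give agent $b$ the data above, and give every other agent the identity mapping. After the first $m-1$ events, add one last term, with $p(j)=1$ or with $p(j)=-1$. The two resulting solution sets are at distance $2$ from each other. No later answer to $b$ influences $a$, so $a$ produces the same sequence in both cases. In at least one of them, $d(x_n^a,\mathcal F)\not\to0$.

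*(b) For $\kappa=0$, neither the exponent 2 nor the quantity $\psi(R)=R^2$ in (3.7) can be lowered.* Let $N=1$, and suppose that a method converges strongly to a solution for all the problems above with $d(0,\mathcal F)\le R$. Let $\varepsilon_k>0$ satisfy $\sum\varepsilon_k^2<R^2$. Choose $\varepsilon_k'>\varepsilon_k$ and $\eta_j$ with $\sum(\varepsilon_k')^2+\sum\eta_j^2\le R^2$.

Put $n_1=1$. When $x_{n_k}$ has been produced, add an extra term with $p(j)=\pm\varepsilon_k'$, choosing the sign so that $|x_{n_k}(j)-p(j)|\ge\varepsilon_k'$. Let $n_{k+1}$ be the first later index $n$ with $|x_n(j)-p(j)|\le\varepsilon_k'-\varepsilon_k$. This index exists. Otherwise the run would be a correct run, on a problem with $d(0,\mathcal F)\le R$, that does not converge to a solution.

For the final $g$ we get $\|x_{n_{k+1}}-x_{n_k}\|\ge\varepsilon_k$ for all $k$. So the quadratic variation can be made arbitrarily close to $R^2$ or larger, and the variation of every order less than 2 can be made infinite.

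**Example 4.3.** Let $X=C$ be the unit sphere of a Hilbert space with the angular metric, which is a complete geodesic CAT(1) space. Let $N=1$.

*(a) The quantity $\psi(R)=-2\log\cos R$ in (3.7) cannot be lowered for methods that converge to $P_{\mathcal F}u$.* Let $e_0,e_1,\dots$ be an orthonormal basis and $u=p_0=e_0$. Given $0<R<\pi/2$ and $K\in\mathbb N$, define $\varepsilon$ by $K\psi(\varepsilon)=\psi(R)$, and put
$$p_k=p_{k-1}\cos\varepsilon+e_k\sin\varepsilon,\qquad\nu_k=e_k\cos\varepsilon-p_{k-1}\sin\varepsilon.$$
Let $U_k$ be the reflection in $\nu_k^\perp$. The vectors $\nu_1,\dots,\nu_k,p_k$ form an orthonormal basis of $\operatorname{span}\{e_0,\dots,e_k\}$. Hence $p_k$ is the common fixed point of $U_1,\dots,U_k$ nearest to $u$, and $\psi(d(u,p_k))=k\psi(\varepsilon)$.

Fix $0<\eta<\varepsilon/2$, and start with a countably infinite family of identity mappings. For $k=1,\dots,K$, wait until the method produces a point within $\eta$ of $p_{k-1}$, and then replace by $U_k$ an identity mapping that it has not yet evaluated. Finally, wait for a point within $\eta$ of $p_K$. The final problem has $d(u,\mathcal F)=R$, and the quadratic variation is at least $K(\varepsilon-2\eta)^2$. Here $\eta$ is arbitrarily small, and $K\varepsilon^2\to\psi(R)$ as $K\to\infty$.

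*(b) The condition $R<\pi/2$ cannot be relaxed to $R\le\pi/2$.* Take the sphere of $\ell^2(\Gamma)$ with $\Gamma$ uncountable. The isometry $T_\gamma x=2x(\gamma)e_\gamma-x$ has fixed point set $\{\pm e_\gamma\}$. Run any method for a single mapping, and answer each evaluation at $x$ by $-x$. The anchor, the questions and the iterates are all supported in one countable subset of $\Gamma$. For $\gamma$ outside this subset, all the answers are correct for $T_\gamma$. For that problem $R=\pi/2$, and $d(x_n,\mathcal F)=\pi/2$ for every $n$.
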